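# Scanning Reference Blocks for Likelihood-Free Testing of Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deciding which of several unknown distributions produced a sample, when each candidate can only be simulated, is a basic task in simulation-based inference. Its sample complexity is understood for two candidates, and Gerber and Polyanskiy asked how it depends on the number $M$ of candidates. We answer this question, up to absolute constants, for arbitrary distributions on a large finite alphabet. The union bound turns out not to be tight. On $k$ symbols, order $k^{2/3}$ samples per distribution are needed for two candidates, and the same order suffices for $\exp(k^{1/3})$ of them. The optimal procedure resembles the scan $B$-statistic: one common block is reused against all reference blocks, and those that agree with it are pooled to lower the variance. We also obtain the sample complexity of simultaneous two-sample testing against a common control, and show that the union bound is tight for bounded and for smooth distributions.

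**Keywords:** Likelihood-free inference; Multiple hypotheses; Large alphabets; Minimax sample complexity.

**Subject Classifications:** Primary 62G10; Secondary 62C20, 62H30.

## 1. INTRODUCTION

Let $p_1,\dots,p_M$ be unknown distributions on $[k]=\{1,\dots,k\}$, any two of which are at total variation distance at least $\varepsilon$. We observe a *reference block* of $n$ independent samples from each, and a *test block* of $m$ independent samples from one of them, $p_J$. The goal is to find $J$ with error probability at most $\delta$. This is likelihood-free hypothesis testing. It arises, for instance, when competing physical models are available only as simulators and experimental data are scarce.

Gerber and Polyanskiy (2024) described the trade-off between $n$ and $m$ for $M=2$, and posed the dependence on $M>2$ as an open problem. The natural approach is to compare all pairs of candidates with a binary test of error probability $\delta/M$. This inserts a factor $\log(M/\delta)$ in every sample size requirement. For two candidates the factor $\log(1/\delta)$ cannot be avoided, so no improvement of the binary test will remove it.

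Our setting has a parallel in change-point detection. The scan $B$-statistic of Li, Xie, Dai and Song (2015) reuses one scarce block against $N$ disjoint reference blocks. Its variance is a fixed term plus a term of order $1/N$, so additional reference blocks are an asset. We show that they remain an asset when they come from *competing* distributions. We reuse a common block against all reference blocks, in a scan that learns which of them to pool. The $h$-th noisiest comparison involving the true candidate then has a variance bounded by a fixed term plus a term of order $1/h$. The error probabilities due to the second term form a geometric series, whatever the value of $M$.

Our main result identifies the achievable sample sizes. Write
$$L=\log(M/\delta),\qquad M_*=\min\{M,\lceil 1+m/n\rceil\}.$$
When $L$ is at most a small multiple of $k$, the problem is solvable if and only if, up to absolute constants,
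$$m\gtrsim \frac{L}{\varepsilon^2},\qquad n\min(n,m)\gtrsim\frac{kL}{\varepsilon^4},\qquad n^2m\gtrsim\frac{k^2\log(M_*/\delta)}{\varepsilon^4}.$$
For $m\le n$ we have $M_*=2$, and the third condition does not involve $M$.

We further obtain (1) the sample complexity of testing $M$ distributions against a common control with family-wise error $\delta$, and (2) the achievable sample sizes for bounded discrete distributions and for Hölder densities.

### 1.1. Related Work

Ziv (1988) and Gutman (1989) study classification from training sequences on a fixed alphabet, through error exponents. Large alphabets with two candidates are considered by Acharya et al. (2012), Huang and Meyn (2012) and Kelly et al. (2013). The closest works are Gerber and Polyanskiy (2024) and Gerber, Han and Polyanskiy (2023); the latter tracks the dependence on $\delta$. Both treat $M=2$, and we claim no novelty for that case. For growing $M$ and unrestricted distributions, we know of no earlier guarantee better than the union bound. In a related Gaussian matching problem, Collier and Dalalyan (2016) find that the logarithm of the number of candidates enters every term of the minimax rate.

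For two-sample testing, the rate $k^{2/3}$ goes back to Batu et al. (2013) and Chan et al. (2014). Bhattacharya and Valiant (2015) allow unequal sample sizes, and Diakonikolas et al. (2021) find the optimal dependence on $\delta$.

Several of our tools are borrowed. Down-weighting symbols seen in a pilot sample is the flattening method of Diakonikolas and Kane (2016). Comparing two candidates through the signs of count differences, and the mean bound (B.1), follow Diakonikolas et al. (2021) and Gerber, Han and Polyanskiy (2023). The scan uses the multiplicative update of Cesa-Bianchi et al. (2007), with an unbalanced prior as in Sani et al. (2014). The lower bounds combine the paired symbols of Paninski (2008) with the hidden heavy symbols used in two-sample testing. With Li et al. (2015) we share the setting of one common block and many reference blocks. The new step is to flatten with a data-driven selection of the *other* candidates, at a cost that does not grow with $M$.

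Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $y_+=\max(y,0)$, take $\operatorname{sgn}(0)=0$, and denote the Kullback–Leibler divergence by $\mathrm{KL}$.

## 2. BACKGROUND

Call $(n,m)$ *achievable* if some rule, possibly randomized, returns $J$ with probability at least $1-\delta$, for every $J$ and every pairwise $\varepsilon$-separated $p_1,\dots,p_M$. We assume throughout that
$$M\ge2,\qquad 0<\varepsilon\le 1/100,\qquad 0<\delta\le 1/4,\qquad L\le c_0k,\tag{2.1}$$
where $c_0\le1/2$ is a small absolute constant.

A *Poisson sample of rate $\nu$* from $p$ consists of a $\mathrm{Poi}(\nu)$ number of independent draws. Its symbol counts are independent $\mathrm{Poi}(\nu p(x))$ variables. For independent $Z\sim\mathrm{Poi}(\lambda)$ and $Z'\sim\mathrm{Poi}(\lambda')$ with $\lambda\ge\lambda'$, Chernoff's bound gives
$$\mathbb P(Z\ge2\lambda)\le e^{-\lambda/3},\qquad \mathbb P(Z\le\lambda/2)\le e^{-\lambda/8},\qquad \mathbb P(Z\le Z')\le e^{-(\sqrt\lambda-\sqrt{\lambda'})^2}.\tag{2.2}$$
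We also use a standard property of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8):
$$\mathbb E e^{\xi^2/8}\le2\quad\Longrightarrow\quad \mathbb E e^{u(\xi-\mathbb E\xi)}\le e^{Cu^2}\ \text{ for all real }u.\tag{2.3}$$

## 3. SCAN-WEIGHTED STATISTICS

Much of the noise in comparing two candidates comes from symbols to which both give mass about $1/n$. Two blocks cannot reliably tell such symbols from much lighter ones. However, a symbol that disturbs many comparisons is heavy for many candidates, and so it appears in many reference blocks. The following construction exploits this.

### 3.1. Blocks

Set
$$\nu=n/8,\qquad r=\min(n,m)/8,\qquad \mu=\min(m/8,k),\qquad \eta=\min(1,\nu/k).$$
From reference block $j$, extract four independent Poisson samples, of rates $\nu,\nu,\nu,r$. Let $A_j$ and $U_j$ be the sets of symbols seen in the first two. Let $X_j$ and $X_j'$ be the count vectors of the last two. From the test block, extract independent count vectors $Y^0$ and $Y$, of rates $\mu$ and $r$.

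By (2.2), the data run out with probability at most
$$Me^{-n/6}+e^{-m/6}.\tag{3.1}$$
We count that event as an error and otherwise work in the Poisson model.

### 3.2. Scanning with a Common Block

Fix a candidate $i$. Its set $U_i$ is the common block, which is reused against all of $A_1,\dots,A_M$. Start with $W_1=\dots=W_M=1/M$. For $x=1,\dots,k$ in turn, compute
$$\rho_j(x)=\frac{W_j}{1+W_j},\qquad N_i(x)=\sum_{j=1}^M\rho_j(x)\mathbf 1\{x\in A_j\},\qquad w_i(x)=\frac1{1+N_i(x)},$$
and then replace each $W_j$ by $W_j(1+z_j(x))$, where
$$z_j(x)=\tfrac12\mathbf 1\{x\in A_j\}\big(w_i(x)\mathbf 1\{x\in U_i\}-\eta\big).$$

Here $\rho_j$ is the extent to which block $j$ is pooled. It increases when block $j$ shares with the common block a symbol that the pool covers poorly. In return, block $j$ pays a price $\eta$ for each symbol it contains.

### 3.3. Decision Rule

For $i\ne j$, define the weights
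$$v_{ij}(x)=\max\Big\{\eta,\ \min\Big(w_i(x)\mathbf 1\{x\notin U_i\},\ w_j(x)\mathbf 1\{x\notin U_j\},\ \frac1{1+Y^0(x)}\Big)\Big\}$$
and the statistic
$$T_{ij}=\sum_x v_{ij}(x)\operatorname{sgn}\big(X_i(x)-X_j(x)\big)\big(2Y(x)-X_i'(x)-X_j'(x)\big).\tag{3.2}$$
All pairs share the same test data. We return the candidate $i$ for which $T_{ij}>0$ for every $j\neq i$, or an arbitrary one if there is none. Since $T_{ji}=-T_{ij}$, at most one candidate qualifies. Given the counts, the procedure takes $O(M^2k)$ arithmetic operations.

### 3.4. Bounds on the Variance

The first lemma holds for every realization of the data. It bounds both the total amount of pooling and the overlap left uncovered.

**Lemma 3.1** (Scan inequality). *Let $S_{ij}=\sum_{x\in U_i\cap A_j}w_i(x)$. For every $i$,*
$$2\eta\sum_xN_i(x)+\sum_{j=1}^M\big(S_{ij}-3\eta|A_j|-4\log M\big)_+\le 2|U_i|+4.$$

Put $a_j(x)=1-e^{-\nu p_j(x)}$. The noise in $T_{Jj}$ will be measured by
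$$V_j=\sum_x v_{Jj}(x)^2\,p_J(x)\min\{a_J(x),a_j(x)\}.\tag{3.3}$$

**Lemma 3.2** (Ordered variances). *Suppose $\nu\le k$ and $n^2\ge C_0kL$, for a large absolute constant $C_0$. Let $R=\max(1,m/n)$, and let $V_{(h)}$ be the $h$-th largest of the $V_j$, $j\neq J$. With probability at least $1-\delta/4$, for all $j\ne J$ and all $h$,*
$$\sum_x\frac1{v_{Jj}(x)}\le15k,\qquad V_{(h)}\le C\Big(\eta+\frac1{\max(h,R)}\Big).$$

Neither lemma requires the distributions to be separated. Both are proved in Appendix A.

## 4. SAMPLE COMPLEXITY

### 4.1. Arbitrary Discrete Distributions

For a constant $\alpha>0$, consider the conditions
$$m\ge \alpha L/\varepsilon^2,\tag{4.1}$$
$$n\min(n,m)\ge \alpha kL/\varepsilon^4,\tag{4.2}$$
$$n^2m\ge \alpha k^2\log(M_*/\delta)/\varepsilon^4.\tag{4.3}$$

**Theorem 4.1** (Achievable sample sizes for $M$ candidates). *There are absolute constants $0<\alpha_1<\alpha_2$ such that, under (2.1), the following hold.*

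1. *If (4.1)–(4.3) hold with $\alpha=\alpha_2$, the rule of Section 3 has error probability at most $\delta$.*
2. *Every achievable pair $(n,m)$ satisfies (4.1)–(4.3) with $\alpha=\alpha_1$.*

The two parts are proved in Appendices C and D. The quantity $M_*$ has a simple meaning. It is, up to a constant, the number of candidates whose reference blocks together contain no more than $n+m$ samples. That many candidates can share their heavy symbols without revealing more than two candidates would.

The first part combines Lemma 3.2 with the next lemma. For a fixed $j\neq J$, write
$$\Delta=p_J-p_j,\qquad \Sigma=p_J+p_j,\qquad d=\min\Big\{|\Delta|,\ \frac{\nu\Delta^2}{\sqrt{1+\nu\Sigma}}\Big\},$$
all of which are functions of $x$.

**Lemma 4.1** (Tail of one comparison). *Let $v:[k]\to[0,1]$ be deterministic. Define $T$ and $V$ as $T_{Jj}$ and $V_j$ with $v$ in place of $v_{Jj}$, and let $s=\sum_xv(x)d(x)$. There is an absolute constant $c_1>0$ such that, for every $s_0>0$,*
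$$\exp\Big(-\frac{c\,r s_0^2}{s_0+V}\Big)\tag{4.4}$$
*bounds $\mathbb P(T\le c_1rs_0)$ when $s\ge s_0$, and bounds $\mathbb P(T>c_1rs_0)$ when $p_j=p_J$.*

The proof is in Appendix B.

### 4.2. Simultaneous Two-Sample Testing

Now let $p_0,p_1,\dots,p_M$ be arbitrary distributions on $[k]$, with $n$ samples from each. A simultaneous test *succeeds* if it accepts every $j$ with $p_j=p_0$ and rejects every $j$ with $\mathrm{TV}(p_j,p_0)\ge\varepsilon$.

**Theorem 4.2** (Many comparisons with one control). *Under (2.1), the smallest $n$ for which some test always succeeds with probability at least $1-\delta$ is of order*
$$\Big(\frac{k^2\log(1/\delta)}{\varepsilon^4}\Big)^{1/3}+\frac{\sqrt{k\log(M/\delta)}}{\varepsilon^2}.$$

A Bonferroni correction of the optimal test of Diakonikolas et al. (2021) has $\log(M/\delta)$ in both terms.

### 4.3. Bounded and Smooth Distributions

Without heavy symbols, condition (4.3) disappears and the union bound is tight.

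**Theorem 4.3** (Regular classes). *Fix $B\ge2$. Conditions (4.1) and (4.2) are necessary and sufficient, up to constants depending only on the class, for each of the following classes.*

1. *Distributions on $[k]$ with all masses at most $B/k$, under (2.1).*
2. *Densities on $[0,1]^D$ with Hölder norm of order $\beta>0$ at most $B$. Here $k=\varepsilon^{-D/\beta}$, and $\varepsilon$ and $L/k$ are below constants depending on $\beta,D,B$.*

Theorems 4.2 and 4.3 are proved in Appendix E.

## 5. COMPARISON WITH THE UNION BOUND

Running an optimal binary test at level $\delta/M$ on every pair requires (4.1)–(4.3) with $M$ in place of $M_*$. Table 1 compares the two sets of requirements.

**Table 1.** Orders of the sample size requirements, for fixed $\varepsilon$ and $\delta$.

| Regime | Quantity | Union bound | Theorem 4.1 |
|---|---|---|---|
| $m=n$ | $n$ | $k^{2/3}(\log M)^{1/3}$ | $k^{2/3}+(k\log M)^{1/2}$ |
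| $m\le n\le k$ | $m$ | $(k/n)^2\log M$ | $(k/n)^2+(k/n)\log M$ |
| $n\le m\le k$ | $n^2$ | $(k^2/m)\log M$ | $(k^2/m)\log M_*+k\log M$ |

In the first row, taking $\log M=k^{1/3}$ gives $k^{7/9}$ for the union bound and $k^{2/3}$ for the scan. The second row is the regime of scarce test data. There the required size of the test block falls by a factor of order $\min(\log M,k/n)$.

## 6. DISCUSSIONS

Our results have three limitations. (1) The constants are not optimized, and we have not evaluated the procedure numerically. (2) We assume $\log(M/\delta)\le c_0k$. At most $(C/\varepsilon)^k$ distributions on $[k]$ can be pairwise $\varepsilon$-separated, and we do not treat the remaining range of $M$. Nor do we treat the Gaussian sequence model of Gerber and Polyanskiy (2024). (3) The results are minimax. The quantities $V_j$ depend on the geometry of the particular family, and it would be interesting to know whether they lead to instance-optimal guarantees.

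## REFERENCES

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., and Suresh, A. T. (2012). Competitive classification and closeness testing. *COLT*.

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics* 30.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

Bhattacharya, B. and Valiant, G. (2015). Testing closeness with unequal sized samples. *NIPS*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Collier, O. and Dalalyan, A. S. (2016). Minimax rates in permutation estimation for feature matching. *Journal of Machine Learning Research* 17.

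Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021). Optimal testing of discrete distributions with high probability. *STOC*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. *COLT*.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory* 70.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Transactions on Information Theory* 35.

Huang, D. and Meyn, S. (2012). Classification with high-dimensional sparse samples. *ISIT*.

Kelly, B. G., Wagner, A. B., Tularak, T., and Viswanath, P. (2013). Classification of homogeneous data with large alphabets. *IEEE Transactions on Information Theory* 59.

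Li, S., Xie, Y., Dai, H., and Song, L. (2015). Scan $B$-statistic for kernel change-point detection. arXiv:1507.01279.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Sani, A., Neu, G., and Lazaric, A. (2014). Exploiting easy data in online optimization. *NIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ziv, J. (1988). On classification with empirically observed statistics and universal data compression. *IEEE Transactions on Information Theory* 34.

## A. VARIANCE CALCULATION

### A.1. Proof of Lemma 3.1

We have $|z_j(x)|\le1/2$, and the update at $x$ multiplies $1+W_j$ by $1+\rho_j(x)z_j(x)$. Let $W_j^*$ be the final value of $W_j$. Since $y\ge\log(1+y)$,
$$\sum_x\rho_j(x)z_j(x)\ge\log(1+W_j^*)-\log(1+1/M)\ge(\log W_j^*)_+-1/M.$$
Since $N_iw_i\le1$, we also have
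$$\sum_j\rho_j(x)z_j(x)=\tfrac12N_i(x)\big(w_i(x)\mathbf 1\{x\in U_i\}-\eta\big)\le\tfrac12\big(\mathbf 1\{x\in U_i\}-\eta N_i(x)\big).$$
Summing the first display over $j$ and the second over $x$ gives
$$2\eta\sum_xN_i(x)+\sum_j(4\log W_j^*)_+\le2|U_i|+4.$$

For $u\in[0,1]$ and $z=(u-\eta)/2$, we have $z^2\le(u+\eta)/4$. Hence $\log(1+z)\ge z-z^2\ge(u-3\eta)/4$. Summing over $x\in A_j$ yields
$$4\log W_j^*\ge S_{ij}-3\eta|A_j|-4\log M,$$
and the lemma follows. ∎

### A.2. Proof of Lemma 3.2

Here $\eta=\nu/k$, and the hypotheses give $k\ge\nu\ge\eta\nu\ge C_0L/64$. By (2.2), outside an event of probability $2Me^{-\nu/3}+e^{-k/3}\le\delta/8$, all the sets $A_j,U_j$ have size at most $2\nu$, and $\sum_xY^0(x)\le2k$. We use these size bounds below.

**Total weight.** Lemma 3.1 gives $\sum_xN_i(x)\le(2\nu+2)/\eta\le4k$ for every $i$. By definition,
$$\frac1{v_{Jj}(x)}\le\frac{\mathbf 1\{x\in U_J\cup U_j\}}{\eta}+1+N_J(x)+N_j(x)+Y^0(x).$$
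The sum over $x$ is at most $4k+k+4k+4k+2k=15k$.

**Variance reduction by the reference blocks.** Fix $j\ne J$ and consider the scan for candidate $J$. Put $\lambda(x)=\nu p_J(x)$ and
$$\bar w(x)=\frac1{1+N_J(x)-\rho_j(x)\mathbf 1\{x\in A_j\}}.$$
Because $\rho_j\le1$, we have $w_J\le\bar w\le\min(1,2w_J)$.

Let $\mathcal F_x$ be generated by the sets $A_l$, $l\ne j$, and by the intersections of $U_J$ and $A_j$ with $\{1,\dots,x\}$. Then $\bar w(x)$ is $\mathcal F_{x-1}$-measurable. The events $\{x\in U_J\}$ and $\{x\in A_j\}$ are independent of each other and of $\mathcal F_{x-1}$. Define
$$\xi_x=\tfrac12\lambda\bar wa_j\mathbf 1\{x\notin U_J\}-\bar w\,\mathbf 1\{x\in U_J\cap A_j\},$$
with all functions evaluated at $x$. For $u\in[0,1]$ we have $e^{\lambda u}\le1+u(e^\lambda-1)$ and $1-e^{-u}\ge u/2$. Therefore
$$\begin{aligned}\mathbb E[e^{\xi_x}\mid\mathcal F_{x-1}]&=e^{-\lambda}e^{\lambda\bar wa_j/2}+(1-e^{-\lambda})\big(1-a_j(1-e^{-\bar w})\big)\\&\le e^{-\lambda}+(1-e^{-\lambda})\frac{\bar wa_j}2+(1-e^{-\lambda})\Big(1-\frac{\bar wa_j}2\Big)=1.\end{aligned}$$
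By Markov's inequality, $\sum_x\xi_x\le3L$ for all $j\neq J$, except with probability $Me^{-3L}\le\delta/64$. Since $v_{Jj}^2\le\eta+w_J\mathbf 1\{x\notin U_J\}$, it follows that
$$\nu V_j\le\eta\nu+\sum_{x\notin U_J}\lambda\bar wa_j\le\eta\nu+4S_{Jj}+6L.$$
By Lemma 3.1, the $h$-th largest $S_{Jj}$ is at most $6\eta\nu+4L+(4\nu+4)/h$. As $L\le\eta\nu$, we obtain
$$V_{(h)}\le C(\eta+1/h).\tag{A.1}$$
This proves the lemma when $R=1$.

**Variance reduction by the test block.** Let $R>1$. Then $\mu\ge\nu$ and $\nu/\mu=\max(1/R,\eta)$. For symbols with $p_J(x)>0$, put $\lambda'=\mu p_J$ and $y=\lambda\min(1,\lambda)$, so that $y\le\min(\lambda',\lambda^2)$. For every $j\ne J$,
$$\nu V_j\le\eta\nu+\sum_x\frac{y(x)}{1+Y^0(x)}.$$
The symbols with $Y^0\ge\lambda'/2$ contribute at most $\sum_x2\lambda^2/\lambda'=2\nu^2/\mu$. For the others, (2.2) gives
$$\mathbb E\exp\Big(\frac y{16}\mathbf 1\{Y^0<\lambda'/2\}\Big)\le1+\frac y{16}e^{y/16-\lambda'/8}\le1+\frac{\lambda^2}{16}e^{-\lambda'/16}\le1+\frac{\lambda^2}{\lambda'}.$$
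By independence over $x$ and Markov's inequality, they contribute at most $16(\nu^2/\mu+3L)$, except with probability $e^{-3L}\le\delta/64$. Hence $V_j\le C(\eta+1/R)$ for all $j\neq J$. Together with (A.1), this proves the lemma. ∎

## B. PROOF OF LEMMA 4.1

Fix a symbol $x$ and drop it from the notation. Let $\sigma=\operatorname{sgn}(X_J-X_j)$.

### B.1. Step One: Mean of the Sign

We show that
$$\Delta\,\mathbb E\sigma\ge c\,d.\tag{B.1}$$
By symmetry, assume $\Delta\ge0$. Then $X_J-X_j$ is distributed as $Z-Z'+Z''$, where $Z,Z'\sim\mathrm{Poi}(\nu p_j)$ and $Z''\sim\mathrm{Poi}(\nu\Delta)$ are independent. For an integer $t\ge1$, the symmetry of $Z-Z'$ gives
$$\mathbb E\operatorname{sgn}(Z-Z'+t)=\mathbb P(-t<Z-Z'\le t).$$

Put $b=\sqrt{1+\nu\Sigma}$, and divide the integers into runs of length $t$. By Chebyshev's inequality, at most $2+4b/t$ runs together carry probability at least $3/4$ under the law of $Z$. By the Cauchy–Schwarz inequality, $Z$ and $Z'$ fall in the same run with probability at least $(9/16)/(2+4b/t)$. Thus
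$$\mathbb E\operatorname{sgn}(Z-Z'+t)\ge c(1-e^{-t/b}),$$
and this also holds for $t=0$. Averaging over $t=Z''$ and using $b\ge1$,
$$\mathbb E\sigma\ge c\big(1-\exp\{-\nu\Delta(1-e^{-1/b})\}\big)\ge c\min(1,\nu\Delta/b).$$
This is (B.1).

### B.2. Step Two: Moment Generating Function of One Term

Let $T_x$ be the term of $T$ at $x$, and let $0\le\theta\le1/5$. We use $e^u\le1+u+u^2$ for $|u|\le1$. It gives
$$\mathbb E[e^{-\theta T_x}\mid\sigma]=\exp\big\{rp_J(e^{-2\theta v\sigma}-1)+r\Sigma(e^{\theta v\sigma}-1)\big\}\le e^{g},$$
where $g=-\theta rv\Delta\sigma+5\theta^2rv^2\Sigma\sigma^2$. We claim that
$$\log\mathbb Ee^g\le-\theta rv\Delta\,\mathbb E\sigma+C\theta^2rv^2\,\Sigma\min(1,\nu\Sigma).\tag{B.2}$$

Suppose first that $\nu\Sigma\le1$. Then $r\Sigma\le1$, so $|g|\le2\theta rv\Sigma|\sigma|\le1$. Also $\mathbb E\sigma^2\le\nu\Sigma$. The claim follows from $\log\mathbb Ee^g\le\mathbb Eg+\mathbb Eg^2$.

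Suppose next that $\nu\Sigma>1$. Bound $\sigma^2$ by $1$ in $g$. The remaining term vanishes if $\Delta=0$, and by symmetry we may take $\Delta>0$. Put $z=\Delta\sqrt{\nu/\Sigma}$ and $\xi=z(1-\sigma)$. By (2.2), $\mathbb P(\sigma\ne1)\le e^{-z^2/2}$. Since $0\le\xi\le2z$, we get $\mathbb Ee^{\xi^2/8}\le2$. Moreover,
$$-\theta rv\Delta(\sigma-\mathbb E\sigma)=u(\xi-\mathbb E\xi),\qquad u=\theta rv\sqrt{\Sigma/\nu},$$
and $u^2\le\theta^2rv^2\Sigma$ because $r\le\nu$. Now (2.3) gives (B.2).

### B.3. Step Three: Summation over Symbols

We have
$$\Sigma\min(1,\nu\Sigma)\le C\big(d+p_J\min(a_J,a_j)\big).\tag{B.3}$$
Indeed, if $\min(p_J,p_j)\ge\Sigma/3$, the second term suffices, since $\min(1,u)\le2(1-e^{-u})$. Otherwise $|\Delta|\ge\Sigma/3$, and the first term suffices.

The terms $T_x$ are independent and $v^2\le v$. So (B.1)–(B.3) give
$$\log\mathbb Ee^{-\theta T}\le-c\theta rs+C\theta^2r(s+V).$$
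For $\theta$ below a small absolute constant, this is at most $-2c_1\theta rs+C\theta^2rV$. If $s\ge s_0$, Markov's inequality yields
$$\mathbb P(T\le c_1rs_0)\le\exp(-c_1\theta rs_0+C\theta^2rV).$$
If $p_j=p_J$, then $s=0$, and exchanging $X_J$ with $X_j$ shows that $T$ is symmetric. The same expression therefore bounds $\mathbb P(T>c_1rs_0)$. Taking $\theta$ to be a small constant multiple of $s_0/(s_0+V)$ gives (4.4). ∎

## C. PROOF OF THEOREM 4.1: SUFFICIENCY

Assume (4.1)–(4.3) with $\alpha$ large. Since $L\le k$,
$$\min(n,m)\ge\sqrt\alpha\,L/\varepsilon^2.\tag{C.1}$$
In particular, (3.1) is at most $\delta/4$. The weights are independent of $Y$ and of all the $X_j,X_j'$, so we may condition on them and apply Lemma 4.1. It suffices to show that $T_{Jj}>c_1rs_0$ for all $j\ne J$, for a suitable $s_0>0$.

### C.1. Step One: The Weights Preserve the Signal

Fix $j\neq J$ and write $v=v_{Jj}\ge\eta$. We have $\sum_x|\Delta|\ge2\varepsilon$. If the symbols with $d=|\Delta|$ contribute at least $\varepsilon$ to this sum, then $s\ge\eta\varepsilon$. Otherwise, the Cauchy–Schwarz inequality on the remaining symbols gives
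$$\varepsilon^2\le\frac s\nu\sum_x\frac{\sqrt{1+\nu\Sigma}}{v}.$$

If $\nu\le k$, then on the event of Lemma 3.2 the last sum is at most $15k+2\nu/\eta=17k$. If $\nu>k$, then $v\equiv1$ and the sum is at most $\sqrt{k(k+2\nu)}\le\sqrt{3k\nu}$. Hence $s\ge s_0$, where
$$s_0=\begin{cases}\eta\varepsilon^2/17,&\nu\le k,\\ \min\{\varepsilon,\ \varepsilon^2\sqrt{\nu/(3k)}\},&\nu>k.\end{cases}\tag{C.2}$$

### C.2. Step Two: Summation over Candidates

If $\nu>k$, use $V_j\le1$. By (C.1) and (4.2), $rs_0^2\ge c\sqrt\alpha L$. So the bounds (4.4) sum to at most $\delta/2$.

If $\nu\le k$, work on the event of Lemma 3.2. Since $s_0\le\eta$ and $rR=m/8$,
$$\begin{aligned}\frac{rs_0^2}{s_0+V_{(h)}}&\ge c\,r\eta^2\varepsilon^4\min\{1/\eta,\ \max(h,R)\}\\&\ge c\min\Big\{\frac{n\min(n,m)\varepsilon^4}{k},\ \frac{n^2m\varepsilon^4}{k^2}\max(1,h/R)\Big\}.\end{aligned}$$
By (4.2) and (4.3), the bounds (4.4) sum to at most
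$$Me^{-c\alpha L}+\sum_{h=1}^{M}e^{-\gamma\max(1,h/R)},\qquad \gamma=c\alpha\log(M_*/\delta)\ge1.$$
The last sum is at most $Me^{-\gamma}$. It is also at most
$$e^{-\gamma}\int_0^\infty e^{-(u/R-1)_+}\,du=2Re^{-\gamma}.$$
Hence it is at most $2M_*e^{-\gamma}$, and the total is at most $\delta/2$ for large $\alpha$. Adding the probabilities of the two exceptional events, each at most $\delta/4$, completes the proof. ∎

## D. PROOF OF THEOREM 4.1: NECESSITY

Assume that $(n,m)$ is achievable.

### D.1. Step One: Reduction to a Divergence

Let $\mathbb P_1,\dots,\mathbb P_G$, with $G\ge2$, be laws for the data. Suppose that some rule returns $j$ with probability at least $1-3\delta/2\geq 5/8$ under $\mathbb P_j$, for every $j$. Under $\mathbb P_1$, some $j\in\{2,\dots,G\}$ is returned with probability at most
$$q=\frac{3\delta}{2(G-1)}\le\frac38.$$
By data processing, $\mathrm{KL}(\mathbb P_j\|\mathbb P_1)$ is at least the divergence between Bernoulli laws with means $5/8$ and $q$. That divergence is at least $c\log(1/q)$. Our constructions are symmetric in the labels $1,\dots,G$, and $G/\delta\ge8$, so
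$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\ge c\log(G/\delta).\tag{D.1}$$

### D.2. Step Two: Random Instances

Let $\zeta=50\varepsilon\le1/2$ and $K=\lfloor k/2\rfloor$. Group $2K$ of the symbols into *cells* $y=1,\dots,K$, each with two symbols $(y,+1)$ and $(y,-1)$. An observation then consists of a cell and a *bit*.

Each cell is *light*, with mass $\tau_y=1/K$, or *heavy*, with mass $\tau_y=1/H$ for a parameter $H\le K/2$. For $j\le G$, let $p_j$ be the normalization of
$$\tilde p_j(y,\pm1)=\tau_y(1\pm\zeta\omega_{jy})/2.$$
On heavy cells, $\omega_{jy}=0$. On light cells we use one of two designs.

- *Design I.* All the $\omega_{jy}$ are independent uniform signs.
- *Design II.* The same, except that $\omega_{Jy}=0$ for the true index $J\le G$.

The candidates $j>G$, if any, are built independently, with all cells light and with uniform signs. Their samples carry no information about $J$.

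Suppose that there are no heavy cells, or at most $3H/2$ of them. Then at least $K/4$ cells are light, and the total mass lies in $[1,5/2]$. In any pair of candidates, at least one has uniform signs on its light cells. Condition on the other. Each of those cells then contributes at least $2\zeta/(5K)$ to the $\ell^1$ distance with probability at least $1/2$, independently. By Hoeffding's inequality, at least $K/10$ cells do so, except with probability $e^{-K/200}$. The $\ell^1$ distance is then at least $2\varepsilon$.

Thus the instance is pairwise $\varepsilon$-separated except with probability $M^2e^{-K/200}$. This is at most $\delta/4$ when $c_0$ is small.

In a given cell, let $b_0$ be the number of test observations and $b_j$ the number from reference block $j$. Write $\mathbf b=(b_0,\dots,b_G)$ and $|\mathbf b|=\sum_j b_j$. Given $\mathbf b$, let $Q_J$ be the law of the bits of a light cell. Define
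$$\Lambda(\mathbf b)=b_0(b_1+b_2)\ \text{ in Design I},\qquad \Lambda(\mathbf b)=\binom{b_1}2+\binom{b_2}2\ \text{ in Design II}.$$

### D.3. Step Three: The First Two Conditions

Take $G=M$ and make all cells light. By Step Two, (D.1) applies.

In Design I, revealing all the signs can only increase the divergence. Only the test block then contributes, so
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le m\zeta\log\frac{1+\zeta}{1-\zeta}\le4m\zeta^2.$$
This proves (4.1).

For (4.2), we show that in both designs
$$\mathrm{KL}(Q_1\|Q_2)\le16\zeta^4\Lambda(\mathbf b).\tag{D.2}$$
Let $F_\pm$ be the law of $t$ independent bits with mean $\pm\zeta$, and let $F=(F_++F_-)/2$. Then $dF_\pm/dF=1\pm u$, where $u$ is the posterior mean of the sign. By convexity of the divergence,
$$\mathbb E_Fu^2\le\mathbb E_F[-\log(1-u^2)]=\mathrm{KL}(F\|F_+)+\mathrm{KL}(F\|F_-)\le\mathrm{KL}(F_+\|F_-)\le4t\zeta^2.\tag{D.3}$$

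*Design I.* Let $u_j$ be the posterior mean computed from the bits of block $j$ alone, where $j=0$ denotes the test block. Relative to the product of the marginal laws of the blocks, $Q_J$ has density $1+u_0u_J$. Under that product, the $u_j$ are independent and symmetric. Hence
$$\begin{aligned}\mathrm{KL}(Q_1\|Q_2)&=\mathbb E[(1+u_0u_1)\log(1+u_0u_1)]-\tfrac12\mathbb E\log(1-u_0^2u_2^2)\\&\le\mathbb Eu_0^2\,\mathbb Eu_1^2+\tfrac12\mathbb Eu_0^2\,\mathbb E[-\log(1-u_2^2)].\end{aligned}$$
The last step uses the convexity of $y\mapsto-\log(1-y)$. Now (D.3) gives (D.2).

*Design II.* The blocks are independent, and only blocks 1 and 2 have different laws under $Q_1$ and $Q_2$. In each of these two blocks, one law is uniform and the other is $F$. Under $F$, the next bit after $t$ bits has conditional mean $\zeta u$. Its divergence from a uniform bit, in either direction, is at most $\zeta^2u^2$.

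We have $\mathbb Eu^2\le4t\zeta^2$ under $F$, by (D.3). The same bound holds under the uniform law, because $u=\tanh(S\operatorname{artanh}\zeta)$, where $S$ is the sum of the bits, and $\operatorname{artanh}\zeta\le2\zeta$. The chain rule gives (D.2).

The cells of the observations have the same law for every $J$. Given these cells, the bits in different cells are independent. The expected sum of $\Lambda$ over cells is $2nm/K$ in Design I and at most $n^2/K$ in Design II. Choosing the better design,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le32\zeta^4n\min(n,m)/K.$$
With (D.1), this proves (4.2).

### D.4. Step Four: The Third Condition

By Step Three, $\min(n,m)\ge cL$. Multiplying $n$ and $m$ by the same constant integer preserves achievability and $M_*$. We may therefore assume that $\min(n,m)$ is a large multiple of $L$. Take
$$G=M_*,\qquad H=2m+2Gn\le8\max(n,m).$$
If $H>K/2$, then $\max(n,m)\ge K/16$, and multiplying (4.2) by $\max(n,m)$ gives (4.3). So assume $H\le K/2$.

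Make each cell heavy independently with probability $\pi=H/K$. Use Design I if $m\le n$ and Design II otherwise. We observe independent Poisson counts, with means $2m\tilde p_J$ for the test block and $2n\tilde p_j$ for the reference blocks $j\le G$.

There are more than $3H/2$ heavy cells with probability at most $e^{-H/12}$. Since the total mass is at least one, some block is smaller than required with probability at most $(G+1)e^{-\min(n,m)/4}$. These two probabilities sum to at most $\delta/4$. Applied to random subsamples of the required sizes, the assumed rule therefore errs with probability at most $3\delta/2$, and (D.1) holds.

The cells are now independent and identically distributed. Put $\nu_0=2m$ and $\nu_1=\dots=\nu_G=2n$. Let $\Pi$ and $\Pi'$ be the product Poisson laws of $\mathbf b$ with means $\nu_j/K$ and $\nu_j/H$, respectively. The counts and bits of one cell have law
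$$(1-\pi)\Pi(\mathbf b)\,Q_J+\pi\,\Pi'(\mathbf b)\,2^{-|\mathbf b|}.$$

Under $Q_J$, the product of any $t$ of the bits has expectation $\zeta^t$ or $0$. The expectations under $Q_1$ and $Q_2$ can differ only if the set of bits contains one of $\Lambda(\mathbf b)$ pairs:

- in Design I, a test bit and a bit from block 1 or 2;
- in Design II, two bits from block 1 or two bits from block 2.

By Parseval's identity,
$$2^{|\mathbf b|}\sum_{\text{bits}}(Q_1-Q_2)^2\le\Lambda(\mathbf b)\,\zeta^4(1+\zeta^2)^{|\mathbf b|}\le\Lambda(\mathbf b)\,\zeta^42^{|\mathbf b|}.$$
Bound the divergence of each cell by its $\chi^2$ divergence, and keep only the heavy component in the denominator. This gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac{K\zeta^4}{\pi}\sum_{\mathbf b}\Lambda(\mathbf b)\,\frac{2^{|\mathbf b|}\,\Pi(\mathbf b)^2}{\Pi'(\mathbf b)}.$$

Let $t_j=2\nu_jH/K^2$, so that $\sum_jt_j=2\pi^2$. The last fraction equals $e^{1-2\pi}\prod_jt_j^{b_j}/b_j!$. The sum over $\mathbf b$ is therefore $e^{1-2\pi+2\pi^2}$ times $2t_0t_1$ in Design I, and the same factor times $t_1^2$ in Design II. That factor is at most $e$. Hence
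$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac{32e\,\zeta^4\,n\min(n,m)H}{K^2}\le\frac{C\varepsilon^4n^2m}{k^2}.$$
With (D.1) and $G=M_*$, this proves (4.3). ∎

## E. PROOFS OF THEOREMS 4.2 AND 4.3

### E.1. Proof of Theorem 4.2

The stated order is equivalent to (4.1)–(4.3) with $m=n$, because then $M_*=2$, and $L\le k$. A successful simultaneous test with the test block as control identifies $J$. So necessity follows from Theorem 4.1.

For sufficiency, regard $p_0$ as an extra candidate with $J=0$. Split its sample into a reference block and a test block of size $\lfloor n/2\rfloor$, and keep $\lfloor n/2\rfloor$ samples from each other distribution. Replacing $M$ by $M+1$ at most doubles $L$.

Reject $j$ when $T_{0j}>c_1rs_0$, with $s_0$ as in (C.2). Lemma 3.2 needs no separation, and Section C.1 applies to each $j$ with $\mathrm{TV}(p_j,p_0)\ge\varepsilon$. By Lemma 4.1, either kind of error at $j$ has conditional probability at most (4.4). These bounds were summed in Section C.2. ∎

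### E.2. Proof of Theorem 4.3

**Bounded distributions.** The instances of Section D.3 have masses at most $3/(4K)\le2/k$, which proves necessity.

For sufficiency, use (3.2) with all weights equal to one. The case $\nu>k$ is covered by Appendix C without using (4.3). If $\nu\le k$, then $s\ge\eta\varepsilon^2/17$ and $V\le\nu\sum_xp_J(x)^2\le B\eta$. So (4.4) is at most $\exp(-cr\eta\varepsilon^4/B)$, and (4.2) and a union bound finish the proof.

**Hölder densities.** We use the usual reduction by binning (see Arias-Castro et al., 2018). Constants may now depend on $\beta,D,B$.

For sufficiency, let $g$ be the difference of two candidates, so that $\|g\|_1\ge2\varepsilon$. Divide $[0,1]^D$ into $\ell^D$ equal cubes, with $\ell=\lceil(C/\varepsilon)^{1/\beta}\rceil$. On each cube, $g$ is uniformly within $\varepsilon/3$ of a polynomial of degree less than $\beta$.

These polynomials form a finite-dimensional space. Hence there is a constant integer $q$ such that averaging over $q^D$ equal subcubes keeps at least half of the $L^1$ norm of each of them. Averaging is an $L^1$ contraction, so the averaged $g$ has norm at least
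$$\tfrac12(2\varepsilon-\varepsilon/3)-\varepsilon/3=\varepsilon/2.$$
The binned candidates are thus bounded and $\varepsilon/4$-separated, on $(q\ell)^D\asymp\varepsilon^{-D/\beta}$ symbols. The first part applies.

For necessity, fix a smooth nonzero function $\psi$, compactly supported in $(0,1)^D$, with $|\psi|\le1$ and $\int\psi=0$. Use the instances of Section D.3 with separation $\varepsilon/\|\psi\|_1$ and $K=\ell^D$, where now $\ell=\lfloor(c/\varepsilon)^{1/\beta}\rfloor$. Identify the cells with cubes, and let $\psi_y$ be $\psi$ rescaled to cube $y$. Replace each observation $(y,\pm1)$ by a random point of cube $y$ with density proportional to $1\pm\psi_y$.

Candidate $j$ becomes the density $1+\zeta\sum_y\omega_{jy}\psi_y$. Its Hölder norm is at most $1+C\zeta\ell^\beta\le2$ when $c$ is small. Distances between candidates are multiplied by exactly $\|\psi\|_1$. Any rule for the Hölder class therefore yields a rule for the instances of Section D.3, and (4.1) and (4.2) follow. ∎
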